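# Checking Incomplete Models: Exact Worst-Case History Lengths for Set Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that merges observations must check that it can still make the predictions it cares about. For systems of linear dimension $n$, Talvitie, Wolfe, and Singh showed that histories of length $n^2-1$ suffice for this check, and gave examples needing about $n^2/2$. We show that $n^2-1$ is exactly optimal, for every $n\ge4$ and every procedure that sees only the possible histories and the predictions of interest. This holds even when those predictions form a matrix of rank two. For checking a partition against its own predictions, we improve the bound to $n(n+1)/2$ and show that this is optimal in the same sense for every $n\ge3$. Shortest witnesses of inaccuracy can remain quadratic in length when all transition probabilities are nearly uniform. Finally, when some histories are impossible, the two histories in every witness may have to differ at quadratically many steps, so comparing histories that differ at one step does not certify accuracy.

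## 1 Introduction and Preliminaries

A model that ignores some distinctions between observations can be much simpler than a complete model. The risk is that an ignored distinction will matter later. Talvitie, Wolfe, & Singh (2008), hereafter TWS, studied how far an agent must search before it can rule this out. They proved that histories shorter than the square of the system's linear dimension are enough.

Their analysis leaves several ways in which the search might be shortened. Their lower bound is about half their upper bound. They suggest that the rank of the predictions of interest might replace the dimension of the whole system, and they expect densely connected systems to need shorter histories. They also use the same bound for two different tasks, finding an accurate refinement and verifying a homomorphism. In this paper we examine each of these possibilities.

### 1.1 Linear Representations

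We consider discrete dynamical systems with finitely many actions and observations. Histories and tests are sequences of action-observation pairs. We write $p(t|h)$ for the probability of the observations in test $t$ when its actions are taken after history $h$. A history is *possible* if $p(h|\emptyset)>0$, and predictions are defined only at possible histories. The *linear dimension* of a system is the rank of the matrix with entries $p(t|h)$.

We use one standard fact (Carlyle & Paz 1971; Singh, James, & Rudary 2004). The linear dimension is the least $n$ for which there are a row vector $\alpha$, a column vector $e$, and $n\times n$ matrices $M_{ao}$ such that
$$p(h|\emptyset)=\alpha M_h e\quad\text{for all }h,$$
where $M_h$ is the product of the matrices along $h$. In such a minimal representation, the vectors $\alpha M_h$ span $\mathbb R^n$, as do the vectors $M_te$. In particular, $\alpha M_h=0$ if $h$ is impossible.

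Our examples are all uncontrolled hidden Markov models (HMMs). There $M_o(i,j)$ is the probability of emitting $o$ and moving to hidden state $j$ from state $i$, and $e$ is the all-ones vector $\mathbf 1$. The *belief* at a history is the conditional distribution of the current hidden state.

### 1.2 Conflicts and Violations

A partition of the observations groups tests into *set tests* and histories into *set histories*, by replacing each observation with its block. The agent is given a *partition of interest* $\hat{\mathcal O}$, whose set tests are the *tests of interest*. The *set test matrix* has an entry $p(T|h)$ for every test of interest $T$ and every possible primitive history $h$. Its rank is denoted $\bar n$.

**Definition 1.** *Let $\mathcal R$ be a refinement of $\hat{\mathcal O}$. A* conflict *for $\mathcal R$ is a pair of possible histories $h,h'$ in the same set history of $\mathcal R$, with $p(T|h)\ne p(T|h')$ for some test of interest $T$. Its* length *is the length of $h$. It is a* violation *for $o$ and $o'$ if the histories differ at exactly one step, where one has $o$ and the other has $o'$.*

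The refinement is *accurate* if $p(T|h)=p(T|H)$ for every test of interest $T$ and possible $h$, where $H$ is the set history containing $h$. Since $p(T|H)$ is an average over the possible members of $H$, accuracy is equivalent to having no conflict. An accurate refinement is *minimal* if no strictly coarser refinement of $\hat{\mathcal O}$ is accurate. A partition is a *homomorphism* if it is accurate when it is itself taken as the partition of interest (Soni & Singh 2007; TWS).

### 1.3 Main Theorem

Our main result is that the history bound of TWS cannot be lowered by even one step for procedures that work from the set test matrix.

**Theorem 1.** *For every $n\ge4$ there are two uncontrolled systems $S_0$ and $S_{1/2}$, with the same ten observations and the same two-block partition of interest, such that:*

1. *Both have linear dimension $n$, and both have $\bar n=2$.*
2. *They have the same possible histories. Their set test matrices agree at every history of length at most $n^2-2$, on tests of every length.*
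3. *In $S_{1/2}$, the shortest violation for a certain pair of observations has length exactly $n^2-1$. It changes a one-step prediction by $1/150$.*
4. *No partition is a minimal accurate refinement for both systems.*

Consider any procedure that knows $n$ and the possible histories, and reads rows of the set test matrix up to length $n^2-2$. It receives the same data from both systems. It must therefore fail to return a minimal accurate refinement on one of them, with probability at least $1/2$ if it is randomized.

We prove Theorem 1 in Section 3. Section 4 shows that the corresponding length for homomorphisms is exactly $n(n+1)/2$, and treats densely connected systems. Section 5 shows that violations cannot in general replace conflicts.

## 2 Relationship to Earlier Bounds

The closest results are those of TWS. Their Theorem 3 shortens any conflict to length at most $n^2-1$. Their Theorem 4 gives, for odd $n$, a partition whose shortest violation with respect to its own set tests has length $(n^2+1)/2$. They report knowing no example that requires histories longer than $\bar n^2$. We know of no later publication that sharpens these bounds. Theorem 1 closes the gap between them and rules out any bound in terms of $\bar n$ alone.

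The restriction to tests of interest is essential. Two systems of dimension at most $n$ that agree on all *primitive* probabilities up to length $2n-1$ are equal (Paz 1971), and equality of given representations can be tested in polynomial time (Tzeng 1992). An agent willing to identify the complete model can therefore use shorter sequences. Our lower bounds concern an agent that works with the predictions of interest, as the one-pass algorithm of TWS does.

Quadratic witness lengths also occur in automata theory. Filiot, Gentilini, & Raskin (2011) give a quadratic upper bound for witnesses that a ratio automaton is not functional. Konstantinidis et al. (2015) use cycles of coprime lengths to obtain transducers whose shortest witnesses of non-functionality are quadratic. We use the same familiar device in Section 4.2.

Two other ingredients are borrowed. The slow motion of pairs in Section 3.1 is that of Černý's (1964) automaton. The upper bound in Section 4 uses the classical argument on increasing chains of subspaces, applied to a product of two systems as in TWS. The improvement comes from using the aggregate system as one factor and observing that accuracy forces a symmetry.

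## 3 Bounding History Length from Below

A violation consists of a common prefix, one differing step, and a common suffix. We will give these parts the lengths
$$\left[\tbinom{n+1}{2}-1\right]+1+\left[\tbinom n2-1\right]=n^2-1 .$$
The binomial coefficients are the dimensions of the symmetric and antisymmetric parts of $\mathbb R^n\otimes\mathbb R^n$. This guides the construction, but the proof needs only to track which hidden states have positive probability.

### 3.1 Ordering Pairs

Fix $r\ge2$ and put $\kappa=1+\lfloor r/2\rfloor$ and $N=\binom r2$. On $\{1,\dots,r\}$, let $\rho$ be the cyclic shift $i\mapsto i+1$. Let $\mu$ send $r$ to $1$ and fix everything else.

**Lemma 1.** *The two-element subsets of $\{1,\dots,r\}$ can be listed as $C_1=\{1,\kappa\},\dots,C_N=\{1,r\}$ so that each of $\rho$ and $\mu$ sends $C_j$ either to a singleton or to some $C_l$ with $l\le j+1$. For $j<N$, one of them sends $C_j$ to $C_{j+1}$.*

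*Proof.* Group the pairs by cyclic gap $g$, in the order $g=\lfloor r/2\rfloor,\dots,1$. Within group $g$, list $\{i,i+g\}$ modulo $r$ for $i=1,\dots,r$, stopping at $i=r/2$ if $g=r/2$. The map $\rho$ advances each pair within its group and returns the last pair to the first.

The map $\mu$ changes only pairs containing $r$. The last pair of group $g$ is $\{g,r\}$. It goes to $\{1,g\}$, which is the first pair of the next group, or a singleton if $g=1$. When $g<r/2$, the group also contains $\{r-g,r\}$, which goes to $\{r-g,1\}$. This pair lies in the earlier group $g+1$, unless $r=2g+1$, in which case it is $C_1$. □

### 3.2 The Two Systems

Let $r=n-2$, and extend $\rho$ and $\mu$ by fixing $0$. For $\delta\in\{0,\frac12\}$, the HMM $S_\delta$ has *low* states $0,\dots,r$ and *high* states $\bar0,\dots,\bar r$. It starts in state $0$.

The table gives its transitions. The index $i$ ranges over $0,\dots,r$, and a rule for $i^*$ applies to both $i$ and $\bar i$. Each transition has probability equal to its weight divided by $20$. Unmarked weights are $1$.

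| Observation | Transitions |
|---|---|
| $\mathsf a$ | $i\to\rho(i)$; $\ \bar i\to\overline{\rho(i)}$ |
| $\mathsf m$ | $i^*\to\mu(i)$ |
| $\mathsf z$ | $i\to0$ (weight $2$); $\ \bar i\to1$ |
| $\mathsf u$ | $0^*\to\bar0$; $\ r^*\to\bar1$ |
| $\mathsf f$ | $\bar i\to1$; $\ r^*\to\kappa$ |
| $\mathsf s$ | $1^*\to0$; $\ r^*\to\bar0$ |
| $\mathsf b$ | $0^*\to0$ (weight $1+\delta$); $\ r^*\to1$ |
| $\mathsf c$ | $0^*\to0$ (weight $1-\delta$); $\ r^*\to1$ |
| $\mathsf x$ | every state $\to0$ (weight set below) |
| $\mathsf y$ | every state $\to\bar0$ (weight set below) |

From any state, the first eight rows put weight at most $7$ on low states and at most $3$ on high states. At each state, choose the weights of $\mathsf x$ and $\mathsf y$ to bring both totals to $10$. These weights are positive and independent of $\delta$.

The partition of interest separates $\mathsf z$ from the other nine observations. Let $\theta_\delta(h)$ be the probability of being in a high state after history $h$ in $S_\delta$.

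**Lemma 2.** *$S_\delta$ has linear dimension $n$ and $\bar n=2$. Each prediction of interest is an affine function of $\theta_\delta(h)$ with coefficients independent of $\delta$. In particular, $p(\mathsf z|h)=(2-\theta_\delta(h))/20$.*

*Proof.* Regard column vectors as functions on hidden states, and let $\phi$ be the indicator of the high states. With $M=\sum_oM_o$, we have
$$M\mathbf 1=\mathbf 1,\qquad M\phi=\tfrac12\mathbf 1,\qquad M_{\mathsf z}\mathbf 1=\tfrac1{20}(2\cdot\mathbf 1-\phi),\qquad M_{\mathsf z}\phi=0 .$$
The two blocks of interest have matrices $M_{\mathsf z}$ and $M-M_{\mathsf z}$. Both preserve $\operatorname{span}\{\mathbf 1,\phi\}$ and act on it independently of $\delta$. This proves the claim about predictions. Since $\theta_\delta$ takes the values $0$ and $1$, it also gives $\bar n=2$.

Now let $F$ be the space of functions $\psi$ for which $\psi(\bar i)-\psi(i)$ does not depend on $i$. It has dimension $r+2=n$ and contains $\mathbf 1$ and $\phi$. We claim that every $M_o$ preserves $F$.

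A starred rule contributes nothing to $(M_o\psi)(\bar i)-(M_o\psi)(i)$. Apart from the factor $1/20$, the unstarred rules of $\mathsf a$, $\mathsf z$, and $\mathsf f$ contribute
$$\psi(\overline{\rho(i)})-\psi(\rho(i)),\qquad \psi(1)-2\psi(0),\qquad \psi(1),$$
respectively. For $\psi\in F$, none of these depends on $i$. So the first eight matrices preserve $F$. If $M'$ is their sum, then
$$M_{\mathsf x}\psi=\psi(0)\left(\tfrac12\mathbf 1-M'(\mathbf 1-\phi)\right),\qquad M_{\mathsf y}\psi=\psi(\bar0)\left(\tfrac12\mathbf 1-M'\phi\right),$$
and these also lie in $F$.

The span of the vectors $M_t\mathbf 1$ is therefore contained in $F$. This span contains $\mathbf 1$ and $\phi$, and hence $20M_{\mathsf s}\phi$, the indicator of $\{r,\bar r\}$. Applying powers of $M_{\mathsf a}$ gives multiples of the indicators of $\{i,\bar i\}$ for $1\le i\le r$. So the span equals $F$.

Finally, the prefixes of $\mathsf{uza}^{r-1}\mathsf{ua}^{r-1}$ have as beliefs the point masses on
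$$0,\ \bar0,\ 1,\dots,r,\ \bar1,\dots,\bar r. \tag{1}$$
Every hidden state occurs in this list, so the linear dimension is $\dim F=n$. □

### 3.3 Tracking Supports

The *support* of a history is the support of its belief, or the empty set if the history is impossible. It does not depend on $\delta$, and it is unchanged if any occurrence of $\mathsf b$ is replaced by $\mathsf c$ or conversely.

We order singleton supports as in (1). We also list $D=2r+N+1=\binom n2$ pairs $P_1,\dots,P_D$:
$$\{0,1\},\dots,\{0,r\},\quad\{\bar0,\bar1\},\dots,\{\bar0,\bar r\},\quad C_1,\dots,C_N,\quad\{0,\bar0\}. \tag{2}$$
Only $P_D$ contains both a low and a high state.

**Lemma 3.** *Every nonempty support is a singleton or some $P_j$. Moreover:*

1. *An observation advances a singleton by at most one place in (1). The only way a singleton becomes a pair is that $\mathsf f$ sends $\{\bar r\}$ to $P_{2r+1}=C_1$.*
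2. *If an observation sends $P_j$ to a pair $P_l$, then $l\le j+1$.*
3. *Each $P_j$ is sent to $P_{j+1}$, and $P_D$ to $P_1$, by an observation other than $\mathsf b$ and $\mathsf c$ whose $2\times2$ matrix between these pairs is invertible.*
4. *For $1\le j\le2r$, a history with support $P_j$ has length at least $D+1+j$.*

*Proof.* State $0$ can move only to $0$ or $\bar0$, and state $\bar0$ only to $0$, $\bar0$, or $1$. From the remaining states, the only forward moves in (1) are single steps under $\mathsf a$ and the move $r\to\bar1$. The only state with two transitions on one observation is $\bar r$, on $\mathsf f$. This proves part 1.

The following table lists every case in which a pair in (2) has an image with more than one element.

| Pair | Images |
|---|---|
| $\{0,j\}$ | $\mathsf a$: $\{0,\rho(j)\}$; $\ \mathsf m$: $\{0,\mu(j)\}$ |
| $\{0,r\}$, in addition | $\mathsf u$: $\{\bar0,\bar1\}$; $\ \mathsf b,\mathsf c$: $\{0,1\}$ |
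| $\{\bar0,\bar j\}$ | $\mathsf a$: $\{\bar0,\overline{\rho(j)}\}$; $\ \mathsf m$: $\{0,\mu(j)\}$ |
| $\{\bar0,\bar r\}$, in addition | $\mathsf f$: $C_1$; $\ \mathsf u$: $\{\bar0,\bar1\}$; $\ \mathsf b,\mathsf c$: $\{0,1\}$ |
| $C_j$ | $\mathsf a$: $\rho(C_j)$; $\ \mathsf m$: $\mu(C_j)$, if this is a pair |
| $C_N$, in addition | $\mathsf s$: $\{0,\bar0\}$ |
| $\{0,\bar0\}$ | $\mathsf a$: $\{0,\bar0\}$; $\ \mathsf z$: $\{0,1\}$ |

Together with Lemma 1, this proves the opening claim and part 2, and supplies the moves in part 3. Each of those moves is a bijection with positive weights, except for $\mathsf f$. Its matrix from $(\bar0,\bar r)$ to $(1,\kappa)$ is $\frac1{20}\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$, which is also invertible.

For part 4, take the last prefix with a singleton support. By part 1, that support is $\{\bar r\}$, and the next support is $P_{2r+1}$, reached after at least $2r+2$ steps. All later supports are pairs. By the table, the pairs $C_1,\dots,C_N$ can be left only for $P_D$, and $P_D$ only for $P_1$. By part 2, reaching $P_D$ takes at least $D-2r-1$ more steps, and reaching $P_j$ takes at least $j$ after that. The total is $D+1+j$. □

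**Lemma 4.** *Let $h$ and $h'$ be possible histories that are equal once $\mathsf b$ and $\mathsf c$ are identified. If $\theta_\delta(h)\ne\theta_{\delta'}(h')$ for some $\delta,\delta'\in\{0,\frac12\}$, then $h$ has length at least $n^2-1$.*

*Proof.* Run $h$ in $S_\delta$ and $h'$ in $S_{\delta'}$. The supports agree at every time. The final support must be $P_D$, since on any other support $\theta$ is determined to be $0$ or $1$.

Let $\ell$ be the last time at which the beliefs agree. Every support after time $\ell$ is a pair. The matrices applied at step $\ell+1$ differ, so the observations at that step lie in $\{\mathsf b,\mathsf c\}$. By the table, the support at time $\ell$ is $P_r$ or $P_{2r}$, and the support at time $\ell+1$ is $P_1$.

Lemma 3 gives $\ell\ge D+1+r$, and at least $D-1$ further steps are needed to get from $P_1$ to $P_D$. The length is therefore at least
$$(D+1+r)+1+(D-1)=2D+n-1=n^2-1.\qquad\square$$

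### 3.4 Separating the Systems

*Proof of Theorem 1.* Part 1 is Lemma 2. Part 2 follows from Lemmas 2 and 4, taking $h=h'$.

For part 3, the same lemmas exclude any violation for $\mathsf b$ and $\mathsf c$ shorter than $n^2-1$. To obtain one of that length, let $h_1$ follow the list (1), apply $\mathsf f$, and then follow the moves of Lemma 3(3) from $P_{2r+1}$ through $P_D$ and on to $P_r$. Let $h_2$ follow those moves from $P_1$ to $P_D$. Their lengths are $D+1+r$ and $D-1$.

Along $h_1$, the first pair carries equal weights. These are preserved until $\mathsf z$ changes their ratio to $2:1$. So the belief at $h_1$ is proportional to $(2,1)$ on $(0,r)$. In $S_{1/2}$, observations $\mathsf b$ and $\mathsf c$ turn this into $(3,1)$ and $(1,1)$ on $(0,1)$. Along $h_2$, the move $\mathsf f$ turns these into $(4,1)$ and $(2,1)$, and every other move is a bijection with equal weights. The final values of $\theta$ thus differ by $\frac45-\frac23=\frac2{15}$, and
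$$\left|p(\mathsf z|h_1\mathsf bh_2)-p(\mathsf z|h_1\mathsf ch_2)\right|=\tfrac1{150}.$$

For part 4, we now know that every accurate refinement of $S_{1/2}$ separates $\mathsf b$ from $\mathsf c$. We show that no minimal accurate refinement of $S_0$ does so.

By Lemma 3(3), two distinct beliefs supported within the same $P_j$ can be carried by a common suffix to distinct beliefs on $P_D$. The suffix is possible from both beliefs, and the resulting predictions for $\mathsf z$ differ. Hence $\mathsf b$ has a violation in $S_0$ with every other observation in its block except $\mathsf c$:

- From state $\bar r$, observation $\mathsf b$ leads to a low state, while $\mathsf a,\mathsf u,\mathsf s,\mathsf y$ lead to high states.
- From state $r$, observations $\mathsf b,\mathsf f,\mathsf x$ lead to $1,\kappa,0$, respectively. Both $\{1,\kappa\}$ and $\{0,1\}$ occur in (2).
- From support $\{0,1\}$, observation $\mathsf b$ leads to support $\{0\}$, while $\mathsf m$ leads to support $\{0,1\}$.

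Since $M_{\mathsf b}=M_{\mathsf c}$ in $S_0$, the same holds for $\mathsf c$. So an accurate refinement that separates them has $\{\mathsf b\}$ and $\{\mathsf c\}$ as blocks. Merging these two blocks preserves accuracy, because replacing every $\mathsf c$ by $\mathsf b$ changes no belief. Such a refinement is not minimal. □

**Example:** For $n=4$, the prefix is $h_1=\mathsf{uzauafsza}$ and the suffix is $h_2=\mathsf{auafs}$. In $S_{1/2}$ we have $p(\mathsf z|h_1\mathsf bh_2)=9/100$ and $p(\mathsf z|h_1\mathsf ch_2)=1/12$. These histories have length $15$.

## 4 Checking a Homomorphism

The iterative algorithm of TWS stops when its current partition is accurate with respect to its own set tests. TWS use the same history length for this check as for their one-pass algorithm. We now show that about half that length suffices, and that only the last observation needs to be varied.

### 4.1 The Exact Length

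The *aggregate system* of a partition is the system that reports only the block of each observation. Summing matrices over blocks gives a representation of it, so its linear dimension is at most $n$.

**Theorem 2.** *Let a system, controlled or not, have linear dimension $n$. Let $\mathcal R$ be a partition whose aggregate system has linear dimension $d$. If $\mathcal R$ is not a homomorphism, then it has a violation with respect to its own set tests whose histories differ only in the last observation and have length at most*
$$nd-\binom d2\ \le\ \frac{n(n+1)}2 .$$

*Proof.* Take minimal representations $(\alpha,M,e)$ of the system and $(\hat\alpha,\hat M,\hat e)$ of the aggregate system. For $h$ in set history $H$, put $v_h=\alpha M_h$ and $w_H=\hat\alpha\hat M_H$. Define linear maps into the space of functions on set tests by
$$\pi(v)(T)=\sum_{t\in T}vM_te,\qquad\hat\pi(w)(T)=w\hat M_T\hat e .$$
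By minimality, $\hat\pi$ is injective, and its $d$-dimensional image $U$ is spanned by the vectors $\hat\pi(w_H)=\sum_{h\in H}\pi(v_h)$. So $U$ lies in the image of $\pi$.

For possible $h$, the vectors $\pi(v_h)$ and $\hat\pi(w_H)$ are positive multiples of $p(\cdot|h)$ and $p(\cdot|H)$. The tensor $\pi(v_h)\otimes\hat\pi(w_H)$ is therefore a symmetric element of $U\otimes U$ exactly when $p(\cdot|h)=p(\cdot|H)$. For impossible $h$, the tensor is zero.

Let $Z\subseteq\mathbb R^n\otimes\mathbb R^d$ be the preimage under $\pi\otimes\hat\pi$ of the symmetric elements of $U\otimes U$. The image of $\pi\otimes\hat\pi$ contains $U\otimes U$, so
$$\dim Z\le nd-\binom d2 .$$

Let $L$ be the least length of a possible $h$ with $p(\cdot|h)\ne p(\cdot|H)$, and put
$$W_k=\operatorname{span}\{v_h\otimes w_H:\ h\text{ has length at most }k\}.$$
Then $W_{L-1}\subseteq Z$ and $W_L\not\subseteq Z$. Writing $O$ for the block of $o$, we have
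$$W_{k+1}=W_0+\sum_{a,o}W_k\,(M_{ao}\otimes\hat M_{aO}).$$
So if two consecutive spaces are equal, all later ones are equal too. The chain $W_0\subset\dots\subset W_L$ must therefore be strict. Since $\dim W_0=1$, this gives $L\le\dim W_{L-1}\le nd-\binom d2$. The last expression increases with $d$ for $d\le n$, and equals $n(n+1)/2$ at $d=n$.

It remains to produce a violation. Take $h=gao$ of length $L$ and a set test $T$ with $p(T|gao)\ne p(T|GaO)$, where $G$ is the set history of $g$. Since $g$ has length $L-1$,
$$p(T|GaO)=\frac{p(aOT|G)}{p(aO|G)}=\frac{p(aOT|g)}{p(aO|g)} .$$
The right side is an average of $p(T|gao')$ over those $o'\in O$ for which $gao'$ is possible. One of these values must differ from $p(T|gao)$. □

**Theorem 3.** *For every $n\ge3$ there are two $n$-state HMMs with six observations and the same possible histories, and a partition $\mathcal R$ that is a homomorphism of exactly one of them, such that their predictions for all set tests of $\mathcal R$ agree at every history shorter than $n(n+1)/2$.*

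*Proof.* Apply Lemma 1 with $r=n$. The states are $1,\dots,n$, and the initial state is $1$. Probabilities are weights divided by $7$, with unmarked weights equal to $1$:

- $\mathsf a$ sends $i$ to $\rho(i)$, and $\mathsf m$ sends $i$ to $\mu(i)$.
- $\mathsf f$ sends $n$ to both $1$ and $\kappa$.
- $\mathsf b$ and $\mathsf c$ send $n$ to $2$. They send $1$ to $1$ with weights $1+\delta$ and $1-\delta$, respectively.
- $\mathsf x$ sends every state to $1$ with the remaining weight.

Take $\delta\in\{0,\frac12\}$, and let $\mathcal R$ merge only $\mathsf b$ and $\mathsf c$. The matrix $M_{\mathsf b}+M_{\mathsf c}$ is independent of $\delta$, so equal beliefs give equal set test predictions in the two systems. For $\delta=0$ we have $M_{\mathsf b}=M_{\mathsf c}$, so $\mathcal R$ is a homomorphism.

The beliefs of the two systems can first differ only after $\mathsf b$ or $\mathsf c$ is read at support $C_N=\{1,n\}$. Reaching $\{n\}$ takes at least $n-1$ steps, and a singleton becomes a pair only when $\mathsf f$ sends $\{n\}$ to $C_1$. No observation advances a pair by more than one place. For $\mathsf a$ and $\mathsf m$ this is Lemma 1; the only pair $\mathsf f$ produces is $C_1$; and $\mathsf b,\mathsf c$ produce a pair only from $C_N$. Thus reaching $C_N$ takes at least $n+N-1$ steps, and the beliefs agree at all lengths below $n+N=n(n+1)/2$.

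Following Lemma 1 reaches $C_N$ with equal weights. For $\delta=\frac12$, observations $\mathsf b$ and $\mathsf c$ then give beliefs $(\frac35,\frac25)$ and $(\frac13,\frac23)$ on $(1,2)$. The block $\{\mathsf b,\mathsf c\}$ has probability $2/7$ from state $1$ and probability $0$ from state $2$. So $\mathcal R$ is not a homomorphism. □

### 4.2 Densely Connected Systems

The examples so far rely on transitions of probability zero. Removing such transitions does not remove the quadratic worst case.

**Theorem 4.** *Let $2\le d<n$, with $d-1$ and $n-d$ coprime, and let $0<\eta<1$. There is an $n$-state HMM with observations $\mathsf a,\mathsf b,\mathsf c$ in which every entry of every $M_o$ lies between $\frac{1-\eta}{3n}$ and $\frac{1+\eta}{3n}$, with the following property. The partition $\{\{\mathsf a\},\{\mathsf b,\mathsf c\}\}$ has an aggregate system of dimension at most $d$, and its shortest conflict with respect to its own set tests has length $(d-1)(n-d)$.*

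*Proof.* Put $I=d-1$ and $J=n-d$. Let $\omega$ be the uniform distribution on $n$ states. Fix a basis $\xi_1,\dots,\xi_I,\zeta_1,\dots,\zeta_J$ of the row vectors with coordinate sum zero, with subscripts read modulo $I$ and $J$. For small $\varepsilon>0$, take $\alpha=\omega+\varepsilon(\xi_1+\zeta_1)$. Writing $M_+=M_{\mathsf b}$ and $M_-=M_{\mathsf c}$, define
$$\begin{aligned}
\omega M_{\mathsf a}&=\omega/3,&\quad \xi_iM_{\mathsf a}&=\varepsilon\xi_{i+1}-2\varepsilon[i=I]\,\omega,&\quad \zeta_jM_{\mathsf a}&=\varepsilon\zeta_{j+1},\\
\omega M_\pm&=\alpha/3,& \xi_iM_\pm&=\varepsilon[i=I]\,\omega,& \zeta_jM_\pm&=\pm\varepsilon[j=J]\,\alpha,
\end{aligned}$$
where brackets denote indicators. The sum of the three matrices preserves coordinate sums. As $\varepsilon\to0$, every matrix entry tends to $1/(3n)$ and $\alpha$ tends to $\omega$. So for small $\varepsilon$ this is an HMM with the required entries.

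We claim that after a history ending in exactly $\ell$ copies of $\mathsf a$, the belief is $\omega+\lambda(\xi_i+\zeta_j)$ for some $\lambda>0$, where $i\equiv\ell+1\pmod I$ and $j\equiv\ell+1\pmod J$. This holds initially and is preserved by $\mathsf a$. Applying $M_\pm$ and normalizing gives $\omega+\lambda_\pm(\xi_1+\zeta_1)$, where
$$\lambda_\pm=\frac{\varepsilon\beta_\pm}{\beta_\pm+\varepsilon\lambda[i=I]},\qquad\beta_\pm=\tfrac13\pm\varepsilon\lambda[j=J].$$
Beliefs lie in the probability simplex, so $\lambda$ is bounded independently of $\varepsilon$. Hence $\beta_\pm>0$ for small $\varepsilon$, which proves the claim.

We have $\lambda_+\ne\lambda_-$ exactly when $i=I$ and $j=J$, that is, when $IJ$ divides $\ell+1$. So there is no conflict shorter than $IJ$. After $\mathsf a^{IJ-1}\mathsf b$ and $\mathsf a^{IJ-1}\mathsf c$, the set test $\mathsf a^{I-1}\{\mathsf b,\mathsf c\}$ has the distinct probabilities $2\cdot3^{-I}+2\varepsilon^I\lambda_\pm$.

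Finally, the span of the $\zeta_j$ is invariant under $M_{\mathsf a}$ and $M_{\mathsf b}+M_{\mathsf c}$, and its vectors have coordinate sum zero. The quotient by this span represents the aggregate system in dimension $d$. □

Taking $n=2d$ gives length $n(n-2)/4$. When $d\to\infty$ and $d=o(n)$, subject to coprimality, the length is $(1-o(1))nd$. This matches the dependence on $d$ in Theorem 2 asymptotically. Unlike in Theorem 1, the difference between the predictions exhibited here is exponentially small.

## 5 Limits of the One-Pass Algorithm

The one-pass algorithm of TWS merges observations that have no violation. Their Lemma 3 asserts that the result is accurate if all observations are *comparable*, meaning that any two are possible after some common history and action. The argument transforms one history of a conflict into the other, one step at a time. This is valid when all histories are possible. In general, however, the intermediate histories may be impossible, and the conclusion can fail.

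**Theorem 5.** *For every $n\ge6$ there is an $n$-state HMM with $2n$ observations, all comparable, and a partition of interest such that the following hold. Having no violation is an equivalence relation within each block of interest. The refinement $\mathcal R$ formed by its classes is inaccurate. The histories in every conflict for $\mathcal R$ differ at $\binom{n-3}2$ or more steps.*

*Proof.* Apply Lemma 1 with $r=n-3$. The states are an initial state, cycle states $1,\dots,r$, and absorbing states $+$ and $-$. Let $\mathcal R$ have blocks
$$\{\mathsf a_1,\dots,\mathsf a_r\},\ \{\mathsf m_1,\dots,\mathsf m_r\},\ \{\mathsf b,\mathsf c\},\ \{\mathsf s\},\ \{\mathsf x\},\ \{\mathsf y\},\ \{\mathsf z\}.$$
The partition of interest separates $\mathsf z$ from the rest. State $+$ always emits $\mathsf z$, and state $-$ always emits $\mathsf x$. Cycle state $i$ has four equally likely transitions:

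- to $\rho(i)$, emitting $\mathsf a_i$;
- to $\mu(i)$, emitting $\mathsf m_i$;
- to $+$, emitting $\mathsf s$ if $i=1$ and $\mathsf x$ otherwise;
- to $-$, emitting $\mathsf s$ if $i=r$ and $\mathsf y$ otherwise.

Every cycle state emits something other than $\mathsf z$, and moves to the cycle, to $+$, or to $-$ with probabilities $\frac12,\frac14,\frac14$. So all cycle states give the same predictions of interest.

The initial state emits a uniformly random observation, which makes all observations comparable. On $\mathsf b$ it moves to $1$, and on $\mathsf c$ to $\kappa$. On an observation in any other block $B$, it moves to $+$ with probability $q_B$ and to $-$ otherwise. Choose the six numbers $q_B$ to be distinct elements of $(0,1)$. Then observations other than $\mathsf z$ that lie in different blocks of $\mathcal R$ have a violation of length one, witnessed by the test $\mathsf z$.

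Now consider a conflict for $\mathcal R$. After the first step, each belief is either a point mass on the cycle or supported on $\{+,-\}$. At such a belief, each block contains at most one possible observation. So if the two beliefs agree at any positive time, they agree thereafter. The histories must therefore begin with $\mathsf b$ and $\mathsf c$, which places them at the two states of $C_1$.

While they occupy distinct cycle states, observing $\mathsf x$ or $\mathsf y$ makes their beliefs equal. They can obtain different predictions only by both observing $\mathsf s$, which requires them to occupy $C_N=\{1,r\}$. By Lemma 1 they can get there, and $\mathsf s$ then sends one to $+$ and the other to $-$. So a conflict exists.

Getting there takes at least $N-1$ steps. The observations differ at each of these steps, because they name the current state. Including the first step, every conflict has at least $N=\binom{n-3}2\ge3$ differences. In particular, no two observations in a block of $\mathcal R$ have a violation. □

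The bound $n^2-1$ of TWS is unaffected, since it applies to arbitrary conflicts. The stopping condition of their iterative algorithm is also sound, by Theorem 2. But a comparison search that certifies general accurate refinements must allow histories that differ at $\Theta(n^2)$ steps.

## 6 Conclusions

For procedures that read set test predictions, the worst-case history length is exactly $n^2-1$ for finding a minimal accurate refinement when $n\ge4$, and exactly $n(n+1)/2$ for checking a homomorphism when $n\ge3$. A set test matrix of rank two does not shorten the first search, and nearly uniform transitions do not prevent quadratically long shortest conflicts. These results give a further reason to consider homomorphisms: they can be verified with shorter histories, by varying only the last observation.

Two questions remain. We have not determined whether $nd-\binom d2$ is attained for intermediate values of $d$. For checking homomorphisms in strictly positive HMMs, our results place the coefficient of $n^2$ between $1/4$ and $1/2$.
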